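# The Minimal Time Horizon of Gradient-Based Dynamics in Bilinear Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much history the players need in order to converge in a bilinear game, zero-sum or not. We study Historical Gradient Descent/Ascent (HGDA), in which each strategy is a fixed linear combination of the last $k$ strategies and gradients. We prove that a convergent algorithm with horizon $k$ exists if and only if the origin can be joined to infinity, along the real axis, by $k-1$ tangent discs and one half-plane that avoid the eigenvalues of the game. A greedy recursion computes the least such $k$. For $n\times n$ games with $n\ge 2$, its largest finite value is $\lfloor n/2\rfloor+1$.

The same argument gives the homotopy type of the set of all convergent algorithms, for every game and every horizon. Its connected components are contractible and are labelled by a winding number. In a non-singular zero-sum game there are exactly $2\lfloor k/2\rfloor$ of them. Two contain Optimistic Gradient Descent/Ascent, with positive and with negative learning rate.

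## 1 Introduction

In an unconstrained bilinear game, two players select $\mathbf x,\mathbf y\in\mathbb R^n$ and incur the costs

$$\mathbf x^TA\mathbf y\qquad\text{and}\qquad \mathbf x^TB\mathbf y, \tag{1}$$

respectively. The game is zero-sum if $B=-A$. Zero-sum games are the standard example of the value of memory in learning. Gradient Descent/Ascent diverges in them, whereas Optimistic Gradient Descent/Ascent (OGDA), which remembers one more gradient, converges [7].

Anagnostides and Penna [2] placed both methods in the class of HGDA algorithms, whose time horizon $k$ is arbitrary. They showed that a given member of this class can be tested by locating the roots of a polynomial. Two features of their results invite a closer look. First, the convergent family that they exhibit multiplies both transfer functions of OGDA by a common factor. The additional history therefore cancels, and it solves no new game. Second, they observe that OGDA converges with small learning rates of either sign, although it does not converge to the equilibrium with learning rate zero. This suggests that the convergent algorithms fall into separate families. We thus ask: *Which games can be solved with horizon $k$, and in how many essentially different ways?*

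A stability test does not settle this. One must decide whether a system of high-degree inequalities in $2k-1$ unknowns is feasible, and then describe its solutions. We show that for both purposes the system can be replaced by one in which every inequality involves only two neighbouring coefficients of the characteristic polynomial. The new system can be solved completely.

**Related Work.** Zhang and Yu [17] found exact convergence conditions for optimistic and momentum methods with horizon two in zero-sum games. De Montbrun and Renault [13] analyzed OGDA in general-sum games and proved convergence when the spectrum resembles that of a zero-sum game. They also gave a method for arbitrary games, which differentiates each cost with respect to the opponent's strategy and so lies outside our class. The frequency-domain approach was extended to non-linear operators in [1]. Toonsi and Shamma [16] proved that every isolated, completely mixed equilibrium of a polymatrix game is locally stabilized by some higher-order dynamics in continuous time, with matrix coefficients. They also showed that one higher-order player can suffice. These are existence results, whereas we seek the least order for scalar coefficients.

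In Numerical Linear Algebra, HGDA algorithms are known as stationary $k$-step methods [14]. Without a bound on $k$, they can be designed through conformal maps and approximation theory [8]. For a fixed $k$ and a general spectrum, their parameters have been sought numerically [12]. In Control Theory, our question is one of simultaneous stabilization with fixed order. Such problems are NP-hard in general [5], and sets of structured stabilizing controllers can have exponentially many components [9]. An explicit solution is known for a single polynomial under one affine constraint [4].

Our tools have classical origins. Coefficient multipliers that preserve the location of roots go back to Laguerre and to Pólya and Schur [15]. The use of rapidly decreasing coefficient ratios goes back to Hutchinson [11], and stabilization by separated scales to Fisher and Fuller [10]. Our winding number is a relative of the Cauchy index, by which Brockett [6] classified the components of the space of real rational functions.

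**Our Contributions.** In Section 3 we determine, for every spectrum and every horizon, the homotopy type of the set of convergent algorithms (Theorem 3.1).

In Section 4 we deduce an exact formula for the minimal horizon, together with an algorithm that attains it (Theorem 4.1). This gives the sharp dependence on the dimension (Proposition 4.1). It also gives the exact departure from the zero-sum case that a given horizon tolerates (Proposition 4.2). If the players may use different algorithms, only the sum of their horizons matters, and we find its minimum (Theorem 4.2). To our knowledge, neither the minimal horizon nor the topology at a fixed horizon was known for general spectra.

In Section 5 we return to zero-sum games. From $k=4$ onwards there are convergent algorithms that cannot be deformed into OGDA through convergent algorithms (Theorem 5.1). We also show that such algorithms are necessarily slow (Proposition 5.1).

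## 2 Preliminaries

**Bilinear Games.** Unless stated otherwise, $A$ and $B$ are real, square and non-singular, so the origin is the unique Nash equilibrium of (1). With $\mathbf w=(\mathbf x,\mathbf y)$, the gradients of the two players form the vector $J\mathbf w$, where

$$J=\begin{pmatrix}0&A\\ B^T&0\end{pmatrix}.$$

The eigenvalues of $J$ are $\pm\sqrt\nu$, where $\nu$ ranges over the eigenvalues of $AB^T$. In a zero-sum game they are $\pm i\sigma$, where $\sigma$ ranges over the singular values of $A$.

**Historical Gradient Descent/Ascent.** We absorb the learning rate into the coefficients and write the dynamics of [2] as

$$\mathbf w_{t+k}=\sum_{j=1}^kp_j\mathbf w_{t+k-j}-\sum_{j=1}^kq_jJ\mathbf w_{t+k-j}. \tag{2}$$

Their transfer functions are the real polynomials

$$S(z)=z^k-\sum_{j=1}^kp_jz^{k-j},\qquad G(z)=\sum_{j=1}^kq_jz^{k-j}.$$

As in [2], we require $S(1)=0$. This makes the equilibrium a rest point even when it is translated away from the origin. An *algorithm with horizon $k$* is such a pair $(S,G)$. These pairs form an affine space of dimension $2k-1$. OGDA is the pair $S=z^2-z$, $G=\eta(2z-1)$.

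A polynomial is *stable* if its roots lie in the open unit disc. The dynamics (2) converge to the equilibrium from every initial state exactly when $\det(S(z)\mathbf I+G(z)J)$ is stable. This determinant is the product, over the eigenvalues $\lambda$ of $J$, of

$$P_\lambda(z)=S(z)+\lambda G(z).$$

By a *spectrum* we mean any non-empty compact set $\Lambda\subset\mathbb C\setminus\{0\}$. This covers classes of games as well as single games, and it covers any other non-singular matrix $J$. We define

$$\mathcal C_k(\Lambda)=\{(S,G)\text{ with horizon }k:\ P_\lambda\text{ is stable for all }\lambda\in\Lambda\}.$$

This set is open. The *minimal horizon* $h(\Lambda)$ is the least $k$ for which it is non-empty, or $\infty$ if there is no such $k$. Multiplying $S$ and $G$ by $z$ shows that $\mathcal C_k(\Lambda)\neq\emptyset$ for all $k\ge h(\Lambda)$.

**Classical Tools.** The Gauss–Lucas theorem states that the roots of $P'$ lie in the convex hull of the roots of $P$. We use Whitehead's theorem in the following form: a non-empty open subset of Euclidean space is contractible if every continuous map into it from a sphere, of any dimension $\ge0$, is homotopic to a constant. We also use Rouché's theorem and Harnack's inequality.

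**Notation.** We write $i$ for the imaginary unit and $\operatorname{Arg}$ for the principal argument. Polynomials are always expanded around $z=1$:

$$P=\sum_{j=0}^kc_j(z-1)^{k-j},\qquad S=\sum_{j=0}^ks_j(z-1)^{k-j},\qquad G=\sum_{j=0}^kg_j(z-1)^{k-j}.$$

We put $\beta_j=c_j/c_{j-1}$ and $\mathbf v_j=(s_j,g_j)$. An algorithm is then a sequence $\mathbf v_0,\dots,\mathbf v_k\in\mathbb R^2$ with $\mathbf v_0=(1,0)$ and $s_k=0$. The coefficients of $P_\lambda$ are $c_j=s_j+\lambda g_j$.

## 3 Reduction to Chains of Angles

In this section we relax the stability condition, and we show that the relaxation affects neither feasibility nor the homotopy type. Call a monic complex polynomial of degree $k$ *acute* if

$$\operatorname{Re}\left(c_j\overline{c_{j-1}}\right)>0,\qquad j=1,\dots,k. \tag{3}$$

Call an algorithm acute if $P_\lambda$ is acute for every $\lambda\in\Lambda$.

**Proposition 3.1.** *Every stable monic polynomial is acute.*

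*Proof.* For $1\le j\le k$, the derivative $Q=P^{(k-j)}$ has degree $j$ and is stable by the Gauss–Lucas theorem. Summing over its roots $\zeta$, we get

$$(k-j+1)\frac{c_{j-1}}{c_j}=\frac{Q'(1)}{Q(1)}=\sum_\zeta\frac1{1-\zeta}.$$

Every term on the right has positive real part. ∎

The converse is false, but an acute polynomial can be made stable by an operation that does not depend on $\lambda$. For $\tau\in[0,1]$ and $\deg P\le k$, let

$$T_\tau P=(1-\tau)P+\frac{\tau}{k+1}\big((z-1)P\big)',\qquad T=T_1. \tag{4}$$

This operator multiplies $c_j$ by the positive number $1-\tau j/(k+1)$. Applied to both $S$ and $G$, it therefore sends algorithms to algorithms and preserves acuteness. Moreover, $T_\tau P_\lambda=T_\tau S+\lambda T_\tau G$ for all $\lambda$.

**Proposition 3.2.** *Let $P$ be monic of degree $k$.*

*(i) If $P$ is stable, then $T_\tau P$ is stable for every $\tau\in[0,1]$.*

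*(ii) Suppose that $\operatorname{Re}\beta_j\ge\delta|\beta_j|$ and $1/M\le|\beta_j|\le M$ for all $j$, where $\delta>0$. Then $T^NP$ is stable for every integer $N\ge(k+1)^2\log(16M^2/\delta)$.*

The proof is in Appendix A.1. It follows that a convergent algorithm exists precisely when an acute one does.

We now describe the acute algorithms. By (3), the vectors $\mathbf v_j$ of an acute algorithm are non-zero, and consecutive ones never point in opposite directions. Hence we can write, uniquely,

$$\mathbf v_j=r_j(\cos\theta_j,\sin\theta_j),\qquad r_j>0,\quad\theta_0=0,\quad|\theta_j-\theta_{j-1}|<\pi. \tag{5}$$

These coordinates depend continuously on the algorithm. Since $s_k=0$, we have $\theta_k=m\pi/2$ for an odd integer $m$, which we call the *index*. The index is locally constant, and $T_\tau$ does not change it.

Let $e_\lambda(\theta)=\cos\theta+\lambda\sin\theta$, so that $c_j=r_je_\lambda(\theta_j)$. Let $I$ be the largest open interval around $0$ on which no $e_\lambda$ with $\lambda\in\Lambda$ vanishes. If $\Lambda$ has no real point, then $I=\mathbb R$. On $I$, the continuous argument of $e_\lambda$ is the monotone function

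$$\alpha_\lambda(\theta)=\int_0^\theta\frac{\operatorname{Im}\lambda}{|e_\lambda(t)|^2}\,dt .$$

Define

$$d(\theta,\theta')=\max_{\lambda\in\Lambda}|\alpha_\lambda(\theta)-\alpha_\lambda(\theta')|.$$

This function is continuous on $I\times I$, and it does not increase when the interval between $\theta$ and $\theta'$ shrinks. A *chain of length $k$* is a sequence $0=\theta_0,\theta_1,\dots,\theta_k$ in $I$ with $d(\theta_{j-1},\theta_j)<\pi/2$ for all $j$.

**Proposition 3.3.** *The coordinates (5) give a homeomorphism between the acute algorithms of index $m$ and the product of $(0,\infty)^k$ with the set of chains of length $k$ that end at $m\pi/2$.*

*Proof.* Take an acute algorithm, and let $(s,g)$ traverse the segment from $\mathbf v_{j-1}$ to $\mathbf v_j$. Its direction sweeps the interval between $\theta_{j-1}$ and $\theta_j$. Meanwhile, $s+\lambda g$ traverses the segment from $c_{j-1}$ to $c_j$. By (3), that segment avoids $0$ and subtends an angle smaller than $\pi/2$. Induction on $j$ shows that the angles lie in $I$ and form a chain.

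Conversely, a chain ending at $m\pi/2$ and any positive radii $r_1,\dots,r_k$ define an algorithm that satisfies (3). We have $e_\lambda(\theta+\pi)=-e_\lambda(\theta)$, so $d(\theta,\theta+\pi)\ge\pi$ whenever both points lie in $I$. Each step of the chain is thus shorter than $\pi$, as (5) requires. ∎

Let $R_j$ be the set of endpoints of chains of length $j$. The set $V(\theta)=\{\theta'\in I:d(\theta,\theta')<\pi/2\}$ is an open interval around $\theta$, and

$$R_0=\{0\},\qquad R_{j+1}=\bigcup_{\theta\in R_j}V(\theta).$$

Hence $R_1\subseteq R_2\subseteq\cdots$ are open intervals around $0$. They determine the set of convergent algorithms up to homotopy.

**Theorem 3.1.** *Let $\Lambda$ be a spectrum and let $k\ge1$. For odd $m$, the set $\mathcal C_k(\Lambda)$ contains an algorithm of index $m$ if and only if $m\pi/2\in R_k$. In that case its algorithms of index $m$ form one connected component, and this component is contractible.*

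*Proof.* Let $\mathcal C^m\subseteq\mathcal A^m$ be the convergent and the acute algorithms of index $m$. If $m\pi/2\notin R_k$, both are empty by Proposition 3.3. Assume from now on that $m\pi/2\in R_k$.

We first show that $\mathcal A^m$ is contractible. Let $X_j$ be the set of tails $(\theta_j,\dots,\theta_k)$ of chains of length $k$ that end at $m\pi/2$. Then $X_k$ is a point. For $1\le j<k$, the set $X_j$ is open in $\mathbb R\times X_{j+1}$, and its fibre over a point of $X_{j+1}$ is the non-empty interval $R_j\cap V(\theta_{j+1})$. By openness, constant sections exist locally. Since the fibres are convex, a partition of unity combines them into a continuous section. Linear interpolation in each fibre deforms $X_j$ onto the graph of this section, which is a copy of $X_{j+1}$. Thus $X_1$ is contractible, and so is $\mathcal A^m$ by Proposition 3.3.

Next, let $K\subset\mathcal A^m$ be compact. The constants $\delta$ and $M$ in Proposition 3.2(ii) can be chosen uniformly on $K\times\Lambda$. Hence $T^NK\subset\mathcal C^m$ for some $N$. In particular, $\mathcal C^m$ is non-empty.

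Finally, let $f$ be a continuous map from a sphere to $\mathcal C^m$. It extends to a map $F$ from the closed ball to $\mathcal A^m$. For large $N$ the map $T^NF$ takes values in $\mathcal C^m$, so $T^Nf$ is homotopic to a constant in $\mathcal C^m$. By Proposition 3.2(i), the maps $(T_\tau)^Nf$ form a homotopy from $f$ to $T^Nf$ within $\mathcal C^m$. Whitehead's theorem now shows that the open set $\mathcal C^m$ is contractible. It is a whole component because the index is locally constant. ∎

## 4 The Minimal Time Horizon

Since $R_k$ is an interval around $0$, Theorem 3.1 shows that $\mathcal C_k(\Lambda)$ is non-empty exactly when $R_k$ contains $\pi/2$ or $-\pi/2$. Changing the signs of $\Lambda$ and $G$ exchanges these two cases, so we examine the second.

Suppose that a chain of length $k$ ends at $-\pi/2$. Replace each $\theta_j$ by $\max\{-\pi/2,\min_{l\le j}\theta_l\}$. Every new step is trivial or is contained in the corresponding old step, so the result is again a chain. After deleting repetitions and subdividing steps, we obtain a strictly decreasing chain of length $k$. Put $\xi_j=-\cot\theta_{k-j}$ for $0\le j<k$. Then $0=\xi_0<\dots<\xi_{k-1}$, and $e_\lambda(\theta_{k-j})$ is a positive multiple of $\xi_j-\lambda$. Condition (3) becomes

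$$|\lambda|^2-(\xi_{j-1}+\xi_j)\operatorname{Re}\lambda+\xi_{j-1}\xi_j>0\quad(1\le j<k),\qquad\operatorname{Re}\lambda<\xi_{k-1}, \tag{6}$$

for all $\lambda\in\Lambda$. In words, $\Lambda$ avoids the closed discs with diameters $[\xi_{j-1},\xi_j]$, as well as the half-plane $\operatorname{Re}\lambda\ge\xi_{k-1}$. We call a sequence $0=\xi_0<\dots<\xi_{k-1}$ that satisfies (6) a *corridor of length $k$*.

Conversely, every corridor gives the acute algorithm

$$S=(z-1)^k+\sum_{j=0}^{k-1}\xi_j(z-1)^j,\qquad G=-\sum_{j=0}^{k-1}(z-1)^j, \tag{7}$$

which has index $-1$. So a corridor of length $k$ exists if and only if $-\pi/2\in R_k$. Let $\ell(\Lambda)$ be the least length of a corridor, or $\infty$ if there is none. It can be found by making each disc as large as possible.

**Theorem 4.1.** *For every spectrum, $h(\Lambda)=\min\{\ell(\Lambda),\ell(-\Lambda)\}$. If $\Lambda$ contains a positive real number, then $\ell(\Lambda)=\infty$. Otherwise, define*

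$$\mu_0=0,\qquad\mu_{j+1}=\min\left\{a+\frac{b^2}{a-\mu_j}:\ a+ib\in\Lambda,\ a>\mu_j\right\}, \tag{8}$$

*with $\min\emptyset=\infty$. Then $\ell(\Lambda)$ is finite, and*

$$\ell(\Lambda)=1+\min\Big\{j\ge0:\ \mu_j>\max_{\lambda\in\Lambda}\operatorname{Re}\lambda\Big\}.$$

*Proof.* The first claim was shown above. The second holds because the discs and the half-plane cover $[0,\infty)$.

Now assume that $\Lambda$ has no positive real point. By compactness, $|b|\ge b_0>0$ for all $a+ib\in\Lambda$ with $a\ge0$. Write (8) as $\mu_{j+1}=\phi(\mu_j)$. For $\xi\ge0$,

$$\frac1{\phi(\xi)}=\max_{a+ib\in\Lambda,\ a\ge0}\ \frac{(a-\xi)_+}{a(a-\xi)_++b^2},$$

where an empty maximum is $0$. So the minimum in (8) is attained whenever the set is non-empty, and $\phi:[0,\infty)\to(0,\infty]$ is continuous and non-decreasing. Also $\phi(\xi)\ge\xi+2b_0$ by the AM–GM inequality, so the $\mu_j$ eventually exceed $\max\operatorname{Re}\lambda$.

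For $0\le\xi<\xi'$, the point $a+ib$ lies outside the disc with diameter $[\xi,\xi']$ if and only if $(a-\xi)(a-\xi')+b^2>0$. For points of $\Lambda$ with $a\le\xi$ this always holds. Hence the disc avoids $\Lambda$ exactly when $\xi'<\phi(\xi)$. By induction, the right endpoints of rows of $j\ge1$ such discs starting at $0$ fill the interval $(0,\mu_j)$. A row can be completed by a half-plane exactly when its endpoint exceeds $\max\operatorname{Re}\lambda$, and the same holds for the empty row. This gives the formula. ∎

The theorem is constructive: apply $T^N$ to (7), with $N$ given by Proposition 3.2(ii). For a bilinear game we have $\Lambda=-\Lambda$, and therefore $h(\Lambda)=\ell(\Lambda)$.

As an example, consider a $4\times4$ game with eigenvalues $\pm1\pm i/2$ and $\pm2\pm i/2$. Here $\mu_1=5/4<2$ and $\mu_2=7/3>2$, so $h=3$. No algorithm with horizon two converges, however it combines momentum and optimism. The corridor $(0,\,6/5,\,9/4)$ gives a convergent algorithm with horizon three. This example extends to the worst case in every dimension.

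**Proposition 4.1.** *Let $n\ge2$. If $AB^T$ has a positive eigenvalue, no HGDA algorithm converges. Otherwise $2\le h\le\lfloor n/2\rfloor+1$, and $h$ can be computed from the eigenvalues of $J$ with $O(n^2)$ arithmetic operations. The upper bound is attained for every $n$.*

*Proof.* In the first case, $\Lambda$ has real points of both signs. In the second, it has no real point, and $h\ge2$ because $\max\operatorname{Re}\lambda\ge0$. If $\Lambda$ is purely imaginary, then $\mu_1=\infty$ and $h=2$.

Otherwise, let $L=\lfloor n/2\rfloor$. Each positive real part of an eigenvalue of $J$ comes from a conjugate pair of non-real eigenvalues of $AB^T$, so there are at most $L$ of them. Each step of (8) either reaches $\infty$ or passes one of them, since the minimizer satisfies $\mu_j<a<\mu_{j+1}$. The recursion therefore stops within $L$ steps, each of which costs $O(n)$ operations.

For sharpness with $n=2L$, take a real matrix $A$ with eigenvalues $l\pm i/2$ for $l=1,\dots,L$, and let $B=A^T$. Then $\Lambda=\{\pm l\pm i/2\}$. If $j<L$ and $\mu_j\le j+1/2$, the choice $a=j+1$ in (8) gives $\mu_{j+1}\le j+3/2$. Hence $\mu_{L-1}<L$, and $h=L+1$. For odd $n$, append a $1\times1$ zero-sum block. ∎

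**Nearly Zero-Sum Games.** The players may know only a region that contains the spectrum. For $\kappa\ge1$ and $0<\psi<\pi/2$, let

$$\Lambda_{\kappa,\psi}=\{\lambda:\ 1\le|\lambda|\le\kappa,\ |\operatorname{Re}\lambda|\le|\lambda|\sin\psi\}.$$

Here $\psi$ bounds the angle between an eigenvalue and the imaginary axis, where the eigenvalues of zero-sum games lie.

**Proposition 4.2.** *For $k\ge2$, the set $\mathcal C_k(\Lambda_{\kappa,\psi})$ is non-empty if and only if*

$$\kappa\,\sin^2\psi\,\tan^{2k-4}(\psi/2)<1.$$

*Proof.* The largest real part is $\kappa\sin\psi$. For $0\le\xi<\xi'$, the disc with diameter $[\xi,\xi']$ avoids the spectrum if and only if

$$r^2-(\xi+\xi')r\sin\psi+\xi\xi'>0\qquad\text{for all }r\in[1,\kappa].$$

Taking $\xi=0$ gives $\mu_1=1/\sin\psi$. Now let $\xi\ge1$ and $\omega=\cot(\psi/2)>1$, so that $(1+\omega^2)\sin\psi=2\omega$. The quadratic has negative discriminant for $\xi<\xi'<\omega^2\xi$, and it equals $(r-\omega\xi)^2$ for $\xi'=\omega^2\xi$. Thus $\phi(\xi)=\omega^2\xi$ if $\omega\xi\le\kappa$, and $\phi(\xi)\ge\omega^2\xi>\kappa$ otherwise. The recursion therefore stops at the first $j\ge1$ with $\omega^{2j-2}>\kappa\sin^2\psi$. This happens by step $k-1$ exactly under the stated condition. ∎

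For fixed $k$ and $\kappa\to\infty$, the critical angle is asymptotic to $2(4\kappa)^{-1/(2k-2)}$. It has order $\kappa^{-1/2}$ for horizon two and $\kappa^{-1/4}$ for horizon three. For a fixed angle, the minimal horizon is $\log\kappa/(2\log\cot(\psi/2))+O(1)$.

**Different Algorithms.** Suppose now that the players use their own algorithms $(S_1,G_1)$ and $(S_2,G_2)$, with horizons $k_1,k_2\ge1$. Up to a power of $z$, the characteristic polynomial is

$$\det\begin{pmatrix}S_1\mathbf I&G_1A\\G_2B^T&S_2\mathbf I\end{pmatrix}=\det\left(S_1S_2\mathbf I-G_1G_2AB^T\right).$$

Let $\Gamma$ be the set of eigenvalues of $AB^T$, and let $k=k_1+k_2$. The pair converges exactly when $(S,G)=(S_1S_2,-G_1G_2)$ belongs to $\mathcal C_k(\Gamma)$.

**Theorem 4.2.** *A convergent pair of algorithms with horizons $k_1,k_2\ge1$ exists if and only if $k_1+k_2\ge h(\Gamma)+2$.*

*Proof.* Given a convergent pair, $(S,G)$ is acute for $\Gamma$. Since $(z-1)^2$ divides $S$ and $\deg G\le k-2$, we have $s_{k-1}=0$ and $g_1=0$. Then (3) gives $s_1>0$, and so $k\ge3$. The vectors $\mathbf v_1/s_1,\dots,\mathbf v_{k-1}/s_1$ form an acute algorithm with horizon $k-2$. Hence $h(\Gamma)\le k-2$.

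Conversely, suppose that $h(\Gamma)\le k-2$. Take the acute algorithm (7) with horizon $k-2$, changing the sign of $G$ if the corridor is one for $-\Gamma$. Repeat its first and its last coefficient vector. This gives an acute algorithm with horizon $k$ in which

$$s_0,\dots,s_{k-2}>0,\qquad s_{k-1}=s_k=0,\qquad g_0=g_1=0,\qquad g_2=\dots=g_k=\pm1.$$

Apply $T^N$ with $N$ large, and call the result $(S,G)$. It is convergent by Proposition 3.2. The polynomials $S/(z-1)^2$ and $G$ have degree $k-2$, and their roots are real by the last paragraph of Appendix A.1. Give $k_1-1$ linear factors of each to the first player, and the remaining $k_2-1$ to the second. Put one factor $z-1$ in each of $S_1$ and $S_2$, and scale $G_1$ and $G_2$ so that $G=-G_1G_2$. ∎

In particular, one player can keep all of the additional memory. The other may run plain Gradient Descent with any prescribed non-zero learning rate.

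## 5 Zero-Sum Games

In a zero-sum game the minimal horizon is two, but longer horizons produce new components. For $\sigma>0$, the function $\alpha_{i\sigma}=-\alpha_{-i\sigma}$ is strictly increasing and fixes every multiple of $\pi/2$. We claim that

$$R_j=(-j\pi/2,\ j\pi/2),\qquad j\ge1.$$

Indeed, every chain satisfies $|\alpha_{i\sigma}(\theta_j)|<j\pi/2$, which gives one inclusion. For the other, let $j\ge0$ and $j\pi/2\le\theta<(j+1)\pi/2$. Then $V(\theta)$ is a neighbourhood of $j\pi/2$. By induction it meets $R_j$, so $\theta\in R_{j+1}$. Negative angles are symmetric. Theorem 3.1 now gives a count that does not depend on the game.

**Theorem 5.1.** *For every spectrum $\Lambda\subset i\mathbb R$, the set $\mathcal C_k(\Lambda)$ has exactly $2\lfloor k/2\rfloor$ connected components, one for each odd $m$ with $|m|<k$. All of them are contractible.*

The index can be read from the roots. The stable monic polynomials of degree $k$ form a connected set, being a continuous image of a product of discs. On this set, $\sum_j\operatorname{Arg}\beta_j$ and $\sum_{P(\zeta)=0}\operatorname{Arg}(1-\zeta)$ are both continuous arguments of $P(1)$, with roots counted by multiplicity. They vanish at $P=z^k$, so they agree everywhere. For $P=P_{i\sigma}$ the first sum is $\alpha_{i\sigma}(\theta_k)$, and therefore

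$$\frac{m\pi}2=\sum_{P_{i\sigma}(\zeta)=0}\operatorname{Arg}(1-\zeta). \tag{9}$$

OGDA has the coefficient vectors $(1,0)$, $(1,2\eta)$ and $(0,\eta)$, so its index is the sign of $\eta$. A common real stable factor of $S$ and $G$ contributes nothing to (9). The whole family exhibited in [2] thus has index $\pm1$. For $k\le3$, every convergent algorithm can be deformed into this family through convergent algorithms.

For $k=4$ this fails. In the game with $A=1$ and $B=-1$, define the real polynomials $S$ and $G$ by

$$S(z)+iG(z)=\Big(z-\frac{4-2i}5\Big)^2\Big(z-\frac{9-3i}{10}\Big)^2 .$$

The squared moduli of the roots are $0.8$ and $0.9$. The sum in (9) is $2(\arctan2+\arctan3)=3\pi/2$. Hence $S(1)=0$, and this is a convergent algorithm of index $3$.

The index also limits the speed of convergence, as we prove in Appendix A.2.

**Proposition 5.1.** *Suppose that the roots of $P_{i\sigma}$ have modulus at most $\rho<1$ for all $\sigma\in[1,\kappa]$, and let $m$ be the index of the algorithm. Then*

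$$\rho\ge\frac{\kappa^{|m|}-1}{\kappa^{|m|}+1}.$$

For $|m|=1$, the resulting bound $1-\rho=O(1/\kappa)$ has the known order [3]. In all other components $1-\rho\le2/\kappa^3$, whereas tuned OGDA achieves $1-\rho=\Theta(1/\kappa^2)$ [17].

**Singular Case.** Let $A\ne0$ be singular or rectangular, and define the index from the non-zero eigenvalues of $J$. On the kernel of $J$, the dynamics are governed by $S$ alone. Convergence to an equilibrium from every initial state therefore forces $S/(z-1)$ to be stable. Proposition 3.1 then gives $s_0,\dots,s_{k-1}>0$. By (5), it follows that $|\theta_j|<\pi/2$ for $j<k$, and so $m=\pm1$. Only the two indices of OGDA occur in such games.

## 6 Concluding Remarks

We have determined which bilinear games can be solved by HGDA with a given horizon, and we have described the set of all solutions up to homotopy. Both results rest on the operator $T$. It preserves stability for all eigenvalues at once, and its iterates turn the necessary condition (3) into a sufficient one.

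Our criterion concerns convergence only, and the algorithms produced by $T^N$ can be very slow. We have not determined the best rate at the minimal horizon for a general spectrum. It would also be interesting to know whether the minimal horizon remains tractable when three or more players use different algorithms. In that case the characteristic polynomial need not factor over the eigenvalues of a single matrix.

## A Omitted Proofs

### A.1 Proof of Proposition 3.2

We first locate the roots of a polynomial whose coefficient ratios decrease rapidly.

**Proposition A.1.** *Let $P$ be monic with non-zero coefficients $c_j$, and let $0<\delta\le1$. Suppose that*

$$\operatorname{Re}\beta_j\ge\delta|\beta_j|,\qquad|\beta_1|\le\frac\delta2,\qquad|\beta_{j+1}|\le\frac\delta{16}|\beta_j|$$

*for all relevant $j$. Then $P$ is stable. If $P$ is real, then so are all of its roots.*

*Proof.* Let $k=\deg P$ and $\varepsilon=\delta/16$. Fix $j\in\{1,\dots,k\}$ and substitute $z=1+\beta_ju$. Then

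$$\frac{P(z)}{c_j(z-1)^{k-j}}=1+u+\sum_{r=2}^{j}u^r\prod_{l=1}^{r-1}\frac{\beta_j}{\beta_{j-l}}+\sum_{r=1}^{k-j}u^{-r}\prod_{l=1}^{r}\frac{\beta_{j+l}}{\beta_j}.$$

On the disc $|1+u|\le\delta/4$ we have $3/4\le|u|\le5/4$. There the two sums are analytic, and their total modulus is at most

$$\sum_{r\ge2}\Big(\frac54\Big)^r\varepsilon^{r-1}+\sum_{r\ge1}\Big(\frac{4\varepsilon}3\Big)^r<4\varepsilon=\frac\delta4 .$$

By Rouché's theorem, $P$ has exactly one root in the disc $D_j=\{z:|z-1+\beta_j|<\delta|\beta_j|/4\}$.

On $D_j$, the modulus $|z-1|$ lies between $\frac34|\beta_j|$ and $\frac54|\beta_j|$. The $k$ discs are therefore disjoint, and they contain all the roots. For $z\in D_j$,

$$|z|^2=1+2\operatorname{Re}(z-1)+|z-1|^2\le1-\tfrac32\delta|\beta_j|+\tfrac{25}{16}|\beta_j|^2<1,$$

because $|\beta_j|\le\delta/2$. If $P$ is real, each $D_j$ is invariant under conjugation, so its only root is real. ∎

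*Proof of Proposition 3.2.* (i) We have $T_\tau P=aP+b(z-1)P'$, where $a=1-\tau k/(k+1)>0$ and $b=\tau/(k+1)\ge0$. At $z=1$ this equals $aP(1)\ne0$. For $|z|\ge1$ with $z\ne1$,

$$\frac{z\,T_\tau P(z)}{(z-1)P(z)}=\frac a{1-1/z}+\sum_{P(\zeta)=0}\frac b{1-\zeta/z}.$$

The first term has positive real part, and the others have non-negative real part. Hence $T_\tau P(z)\ne0$.

(ii) The operator $T$ multiplies $\beta_j$ by $t_j=(k+1-j)/(k+2-j)$. The numbers

$$t_1=1-\frac1{k+1}\qquad\text{and}\qquad\frac{t_{j+1}}{t_j}=1-\frac1{(k+1-j)^2}\quad(1\le j<k)$$

are all at most $\exp(-(k+1)^{-2})$. For $N$ as in the statement, their $N$-th powers are at most $\delta/(16M^2)$. The arguments of the $\beta_j$ are unchanged, so Proposition A.1 applies to $T^NP$. ∎

The same computation gives the real roots used in Theorem 4.2. The coefficient ratios of $S/(z-1)^2$ and of $G$ in that proof are fixed positive numbers multiplied by $t_j^N$, for consecutive values of $j$. For large $N$, both polynomials therefore satisfy Proposition A.1 with $\delta=1$, once they are divided by their leading coefficients.

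### A.2 Proof of Proposition 5.1

*Proof.* By (9), the roots are not all zero, so $\rho>0$. For $|w|<1/\rho$, define

$$H_\lambda(w)=\sum_{P_\lambda(\zeta)=0}\operatorname{Log}(1-\zeta w),\qquad\Psi(w)=\frac1{i\pi}\int_1^\kappa\big(H_{i\sigma}(w)-H_{-i\sigma}(w)\big)\frac{d\sigma}\sigma,$$

where $\operatorname{Log}$ is the principal logarithm. The integrand is jointly continuous and is analytic in $w$. So $\Psi$ is analytic, and $\Psi(0)=0$. The roots of $P_{-i\sigma}$ are the conjugates of those of $P_{i\sigma}$. Thus (9) gives $H_{i\sigma}(1)-H_{-i\sigma}(1)=im\pi$, and $\Psi(1)=m\log\kappa$.

Fix $w\neq0$, and put $a=w^kS(1/w)$ and $b=w^kG(1/w)$. Then

$$\operatorname{Re}\big(H_{i\sigma}(w)-H_{-i\sigma}(w)\big)=\log\frac{|a+i\sigma b|}{|a-i\sigma b|}.$$

This vanishes if $ab=0$. Otherwise, its modulus is at most $\log\frac{1+t}{|1-t|}$, where $t=\sigma|b/a|$. We have

$$\int_0^\infty\log\frac{1+t}{|1-t|}\,\frac{dt}t=4\sum_{l\ge0}\frac1{(2l+1)^2}=\frac{\pi^2}2,$$

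and the integral defining $\Psi$ covers only a bounded range of $t$. Hence $|\operatorname{Im}\Psi(w)|<\pi/2$.

It follows that $\operatorname{Re}e^\Psi$ is a positive harmonic function on the disc $|w|<1/\rho$. It equals $1$ at $w=0$ and $\kappa^m$ at $w=1$. Harnack's inequality gives

$$\frac{1-\rho}{1+\rho}\le\kappa^m\le\frac{1+\rho}{1-\rho},$$

which is equivalent to the claim. ∎
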